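# Tail weight and the gain from polygonal smoothing of the empirical distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the mean integrated squared error (MISE) of the empirical distribution function $F_n$ with that of the midpoint polygon, which interpolates linearly between the order statistics and equals $F_n$ outside their range. The gain is measured in units of the mean sample range divided by $n^2$. For every continuous distribution with finite mean and every $n\ge2$, it lies between $-1/12$ and $1/4$. It is positive for every $n\ge2$ when the density $f$ is such that $f^{-1/3}$ is convex. For $0<\gamma<1$, the smallest gain over the densities with $f^{-\gamma/(1+\gamma)}$ convex has an explicit limit, attained by Pareto tails of index $1/\gamma$. This limit decreases from $1/4$ to $-1/12$ and vanishes at a single critical tail index, which lies between $1.17$ and $1.23$. We also prove that the continuous midpoint polygon of Blanke and Bosq has smaller MISE than $F_n$ for every log-concave density and every $n\ge2$.

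*Keywords:* distribution function estimation, polygonal estimator, spacings, $s$-concave density, regular variation. *MSC:* 62G05, 62G30, 62G32.

## 1. Introduction

Joining the steps of $F_n$ by line segments requires no bandwidth, and it underlies most definitions of sample quantiles (Hyndman and Fan, 1996). Read (1972) showed that one such polygon improves on $F_n$ when $F$ is fixed and $n$ is large, and for all $n$ when $F$ is uniform. Blanke and Bosq (2018) introduced polygons indexed by $p\in[0,1]$. For a Lipschitz density bounded away from zero on $[0,1]$, they proved that the MISE is reduced by $p(1-p)/n^2+O(n^{-3})$. They left unbounded supports open.

Their leading term does not depend on the density. One may therefore ask whether the midpoint polygon, $p=1/2$, can be used at any sample size knowing only the general shape of $F$, and how heavy the tails may be before it does harm. Some restriction is to be expected, since $F_n$ is admissible over all distribution functions for integrated squared loss with a finite weight measure (Cohen and Kuo, 1985).

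The comparisons available for other smoothers are of a different kind. Kernel estimators achieve a larger gain, of order $n^{-4/3}$, for a smooth density and a suitable bandwidth (Jones, 1990); exact risk formulas are given by Chacón et al. (2014). For the log-concave maximum likelihood estimator, Kim et al. (2018) obtain a comparison with $F_n$ in supremum norm which loses a constant factor. Lando and Tedesco (2026) observe numerically that an estimator built from expected order statistics gains in the body of the distribution and loses in heavy tails. We know of no earlier proof that a polygon improves on $F_n$ at every sample size over the log-concave class, and no earlier determination of the tail weight at which its gain disappears.

Section 2 defines the gain and shows that the constant $1/4$ of Blanke and Bosq is a universal upper bound for it. Section 3 treats $s$-concave densities and leads to the main result, Theorem 3.7. Section 4 covers the continuous version of the polygon, other values of $p$, and examples. Section 5 lists what remains open. The computations needed for small $n$ are in Appendix A.

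## 2. Polygons and their gain

### 2.1. Definition

Throughout, $n\ge2$ and $X_1,\dots,X_n$ are i.i.d. with a continuous distribution function $F$ and a finite mean. The last condition is equivalent to $\mathrm{MISE}(F_n)<\infty$, where $\mathrm{MISE}(G)=\mathbb E\int_{\mathbb R}(G-F)^2dt$.

Let $Q$ be the quantile function and $X_1^*<\dots<X_n^*$ the ordered sample. Put $\Delta_k=X_{k+1}^*-X_k^*$ and $R_n=X_n^*-X_1^*$. We write $S_1,\dots,S_n$ for the spacings of a sample of size $n+1$.

For $p\in[0,1]$ and $1\le k<n$, set
$$P_n^{(p)}(t)=\frac{k-p+w}{n},\qquad w=\frac{t-X_k^*}{\Delta_k},\qquad X_k^*\le t<X_{k+1}^*,$$
and let $P_n^{(p)}=F_n$ elsewhere. On the sample range this is the common value of the two estimators $G_n^{(1,p)}$ and $G_n^{(2,p)}$ of Blanke and Bosq. The *midpoint polygon* $P_n=P_n^{(1/2)}$ is the inverse of Hazen's sample quantile function (Hyndman and Fan, 1996, Definition 5). It has jumps of size $1/(2n)$ at the two extreme observations, which are removed in Section 4.1.

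The *gain* of an estimator $G$ is
$$g_n(G,F)=\frac{n^2\,[\mathrm{MISE}(F_n)-\mathrm{MISE}(G)]}{\mathbb ER_n},$$
and we abbreviate $g_n(F)=g_n(P_n,F)$. This quantity is invariant under changes of location and scale.

### 2.2. Properties

Put $H(s,t)=st/(s+t)$ and $\pi_n(x,y)=n(n-1)(1-y+x)^{n-2}$ for $0<x<y<1$.

**Lemma 2.1.** *We have $g_n(F)=A_n/\mathbb ER_n-1/12$, where*
$$A_n=\frac n{n+1}\,\mathbb E\sum_{k=1}^{n-1}H(S_k,S_{k+1}).\tag{1}$$
*Moreover,*
$$\begin{aligned}A_n&=n\iiint_{x<u<y}\pi_n(x,y)\,H\big(Q(u)-Q(x),\,Q(y)-Q(u)\big)\,dx\,du\,dy,\\ \mathbb ER_n&=\iint_{x<y}\pi_n(x,y)\,\big(Q(y)-Q(x)\big)\,dx\,dy.\end{aligned}\tag{2}$$

*Proof.* On the $k$th gap,
$$n^2\big[(F_n-F)^2-(P_n-F)^2\big]=-(w-\tfrac12)^2+n(2w-1)(F-F_n).$$
Since $F_n$ is constant there, integration by parts shows that the integral over the gap is
$$-\frac{\Delta_k}{12}+n\int_{X_k^*}^{X_{k+1}^*}H(t-X_k^*,X_{k+1}^*-t)\,dF(t).$$
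To obtain (1), regard $t$ as an additional observation. Its rank is uniform and independent of the enlarged ordered sample. To obtain (2), note that the densities of $(F(X_k^*),F(X_{k+1}^*))$ sum to $\pi_n$, as in Blanke and Bosq (2018, Proposition A.1). ∎

**Proposition 2.2.** *For all $n\ge2$ and all continuous $F$ with finite mean, $-\frac1{12}<g_n(F)<\frac14$.*

*Proof.* The lower bound holds because $A_n>0$. For the upper bound, use
$$H(s,t)\le\lambda^2s+(1-\lambda)^2t\quad\text{with}\quad\lambda=\frac{y-u}{y-x}$$
in (2). Write the increments of $Q$ as integrals against $dQ(v)$ and integrate in $u$. With $b=v-x$, $b'=y-v$, $D=b+b'$ and $M=(b^3+b'^3)/D^2$, this gives
$$A_n\le\frac{n(n-1)}3\int dQ(v)\iint n(1-D)^{n-2}M,\qquad \mathbb ER_n=n(n-1)\int dQ(v)\iint(1-D)^{n-2},$$
where the inner integrals are over $(b,b')\in[0,v]\times[0,1-v]$.

The vector field $(b^3,b'^3)/D^2$ has divergence $1$. Multiply it by $(1-D)^{n-1}$. The outward flux of the product is zero on the axes and positive on the other two sides of the rectangle. Hence
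$$(n-1)\iint(1-D)^{n-2}M<\iint(1-D)^{n-1}.$$
Adding $\iint(1-D)^{n-2}M\le\iint(1-D)^{n-2}D$ gives $n\iint(1-D)^{n-2}M<\iint(1-D)^{n-2}$. Thus $A_n<\mathbb ER_n/3$. ∎

For the uniform distribution, (1) gives $g_n=\frac n{3(n+2)}-\frac1{12}$, so the upper bound cannot be lowered uniformly in $n$.

## 3. The gain under shape and tail conditions

We use the $s$-concave classes of Borell (1975), indexed by $\gamma=-s/(1+s)$.

**Assumption 3.1 (class $\mathcal P_\gamma$, $0\le\gamma\le1$).** $F$ has a density $f$ which is positive on an open interval and zero elsewhere. On that interval, $f^{-\gamma/(1+\gamma)}$ is convex. For $\gamma=0$ this is read as concavity of $\log f$.

**Assumption 3.2 (tail condition $\mathcal T_\gamma$, $0<\gamma<1$).** $\mathbb P(|X|>t)$ is regularly varying with index $-1/\gamma$, and $\mathbb P(X>t)/\mathbb P(|X|>t)\to\theta\in[0,1]$.

The Pareto law $F(t)=1-t^{-1/\gamma}$, $t\ge1$, satisfies both. So does Student's law with $1/\gamma$ degrees of freedom.

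### 3.1. Improvement at every sample size

Write $q=Q'=1/f(Q)$ and $\bar q(u)=q(u)+q(1-u)$.

**Lemma 3.1.** *$F\in\mathcal P_\gamma$ if and only if $J=q^{-1/(1+\gamma)}$ is positive and concave on $(0,1)$. In that case $u^{1+\gamma}q(u)$ and $u^{1+\gamma}\bar q(u)$ are nondecreasing, and $(1-u)^{1+\gamma}q(u)$ is nonincreasing. The classes increase with $\gamma$, and their members have finite mean when $\gamma<1$.*

*Proof.* The one-sided derivatives of $J$ at $u$ are those of $-\gamma^{-1}f^{-\gamma/(1+\gamma)}$ at $Q(u)$, or those of $\log f$ if $\gamma=0$. This gives the equivalence. For positive concave $J$, the ratio $J(u)/u$ is nonincreasing, $J(u)/(1-u)$ is nondecreasing, and $J^\alpha$ is concave for $0<\alpha\le1$. The other assertions follow. ∎

The next lemma is a limiting form of the classical cross-ratio inequality for maps whose Schwarzian derivative has constant sign (see de Melo and van Strien, 1993). It bounds $A_n$ below by a linear functional of $q$.

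**Lemma 3.2.** *If $F\in\mathcal P_1$ and $0<x<u<y<1$, then*
$$H\big(Q(u)-Q(x),\,Q(y)-Q(u)\big)\ge q(u)\,H(u-x,\,y-u).$$

*Proof.* By concavity, $0<q(v)^{-1/2}\le q(u)^{-1/2}(1+\lambda(v-u))$ for some $\lambda$ and all $v$. With $b=u-x$ and $b'=y-u$, integration gives
$$\frac{q(u)}{Q(u)-Q(x)}\le\frac1b-\lambda,\qquad\frac{q(u)}{Q(y)-Q(u)}\le\frac1{b'}+\lambda.$$
Add the two inequalities. ∎

From this we derive the following result in Appendix A.

**Proposition 3.3.**

*(a) If $F\in\mathcal P_{1/2}$, then $g_n(F)>0$ for every $n\ge2$.*

*(b) If $F\in\mathcal P_0$, then $g_n(F)>1/24$ for every $n\ge3$.*

### 3.2. The critical tail index

Let $0<\gamma<1$. We first find the least favourable shape on a single gap. For $0<x<y<1$, define $\kappa_F(x,y)$ by
$$\int_x^yH\big(Q(u)-Q(x),Q(y)-Q(u)\big)\,du=(y-x)\big(Q(y)-Q(x)\big)\,\kappa_F(x,y).\tag{3}$$
When $q(u)=u^{-1-\gamma}$, this depends only on $\rho=x/y$, and we denote it by $\kappa_\gamma(\rho)$.

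**Lemma 3.4.** *The function $\kappa_\gamma$ is continuous and nondecreasing, with $\kappa_\gamma(1-)=1/6$. For $F\in\mathcal P_\gamma$,*
$$\kappa_F(x,y)\ge\kappa_\gamma(\rho^*),\qquad\rho^*=\min\Big(\frac xy,\frac{1-y}{1-x}\Big).$$

*Proof.* Let $\varphi$ be the density of $F$ conditioned on $[Q(x),Q(y)]$ and rescaled to $[0,1]$. Then $\kappa_F=\int_0^1w(1-w)\varphi(w)\,dw$. Consider the densities
$$\varphi_\eta(w)\propto\big(1-\eta(2w-1)\big)^{-(1+\gamma)/\gamma},\qquad|\eta|<1,$$
and put $\eta(\rho)=(1-\rho^\gamma)/(1+\rho^\gamma)$. The choice $q=u^{-1-\gamma}$ gives $\varphi_\eta$ with $\eta=\eta(x/y)$. The choice $q=(1-u)^{-1-\gamma}$ gives $\eta=-\eta((1-y)/(1-x))$.

Under $\varphi_\eta$, the variable $z=|2w-1|$ has density proportional to $\phi(|\eta|z)$, where $\phi$ is a power series with nonnegative coefficients. As $\log\phi(e^s)$ is convex in $s$, this family has monotone likelihood ratio in $|\eta|$. Therefore $\int w(1-w)\varphi_\eta=(1-\mathbb Ez^2)/4$ is nonincreasing in $|\eta|$. It is continuous and equals $1/6$ at $\eta=0$. This proves the first assertion.

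The mean of $\varphi$ is the average over $u\in(x,y)$ of $\int_x^uq\big/\int_x^yq$. By the monotonicity properties in Lemma 3.1, it lies between the means for the two special choices of $q$. So some $\varphi_\eta$ with $|\eta|\le\eta(\rho^*)$ has the same mean as $\varphi$.

We finish with the usual sign-change argument (Karlin and Novikoff, 1963). The function $\varphi^{-\gamma/(1+\gamma)}$ is convex and $\varphi_\eta^{-\gamma/(1+\gamma)}$ is affine. Thus either $\varphi=\varphi_\eta$, or $\{\varphi>\varphi_\eta\}$ is an interval with endpoints $w_1<w_2$. In the second case $(w-w_1)(w_2-w)(\varphi-\varphi_\eta)\ge0$. Integrating, and using equality of masses and means, gives $\int w(1-w)\varphi\ge\int w(1-w)\varphi_\eta\ge\kappa_\gamma(\rho^*)$. ∎

Now define $r(0)=1/3$ and, for $0<\gamma<1$,
$$r(\gamma)=(1-\gamma)(2-\gamma)\iint_{0<\rho<v<1}\frac{H(\rho^{-\gamma}-v^{-\gamma},\,v^{-\gamma}-1)}{(1-\rho)^{3-\gamma}}\,d\rho\,dv.\tag{4}$$

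**Lemma 3.5.**

*(a) For $0<\gamma<1$,*
$$\frac{1-\gamma}{3-\gamma}\le r(\gamma)\le\min\Big(\frac{1-\gamma}{\gamma(3-\gamma)},\frac{2-\gamma}6\Big).$$

*(b) Let $\omega\ge0$ be nondecreasing on $(0,\infty)$, and put $\Delta^\omega(x,y)=\int_x^yt^{-1-\gamma}\omega(t)\,dt$. If $\iint e^{x-y}\Delta^\omega<\infty$, then*
$$\iint_{0<x<y}e^{x-y}\,\Delta^\omega(x,y)\,\big[(y-x)\kappa_\gamma(x/y)-r(\gamma)\big]\,dx\,dy\ge0.$$
*Equality holds for $\omega=1$, and the inequality is strict for strictly increasing $\omega$.*

*(c) The function $r$ is continuous and strictly decreasing on $[0,1)$, and $r(1-)=0$.*

*Proof.* We begin with (b). The measure $\nu=e^{x-y}\Delta^1(x,y)\,dx\,dy$ has mass $\int_0^\infty t^{-1-\gamma}(1-e^{-t})\,dt=\Gamma(1-\gamma)/\gamma$. In the coordinates $D=y-x$ and $\rho=x/y$, it is a product measure:
$$\nu=D^{1-\gamma}e^{-D}\,dD\ \otimes\ \gamma^{-1}(1-\rho)^{\gamma-2}(\rho^{-\gamma}-1)\,d\rho.$$
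Under $\nu$ normalized, $D$ has mean $2-\gamma$. By (3) and (4), $D\kappa_\gamma(\rho)$ has mean $r(\gamma)$. This proves the case $\omega=1$, and also $r(\gamma)\le(2-\gamma)/6$.

The ratio $\Delta^\omega/\Delta^1$ is an average of $\omega$ over $(x,y)$, so it is nondecreasing in both endpoints. Both endpoints increase with $D$ and with $\rho$. Hence $\Delta^\omega/\Delta^1$ and $D\kappa_\gamma(\rho)$ are nondecreasing functions of two independent variables, and their covariance is nonnegative (Esary et al., 1967). If $\omega$ is strictly increasing, their conditional covariance given $\rho$ is positive. This proves (b).

For (a), put $\rho=ve^{-2\sigma}$ and $v=e^{-2\tau}$. Then
$$H(\rho^{-\gamma}-v^{-\gamma},v^{-\gamma}-1)=\frac{2v^{-\gamma}}{\coth\gamma\sigma+\coth\gamma\tau},\qquad \frac{H(v-\rho,1-v)}{v^{1+\gamma}}=\frac{2v^{-\gamma}}{\coth\sigma+\coth\tau}.$$
Since $\coth z\le\coth\gamma z\le\gamma^{-1}\coth z$, the ratio of the first expression to the second lies in $[\gamma,1]$. The substitution $z=(v-\rho)/(1-\rho)$ gives
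$$\iint\frac{H(v-\rho,1-v)}{v^{1+\gamma}(1-\rho)^{3-\gamma}}\,d\rho\,dv=\frac1\gamma\int_0^1z^{1-\gamma}(1-z)\,dz=\frac1{\gamma(2-\gamma)(3-\gamma)}.$$
The remaining bounds in (a) follow.

For (c), the same comparison gives continuity on $(0,1)$ by dominated convergence, and (a) gives the limits at $0$ and $1$. Let $0<\gamma'<\gamma$. Applying Lemma 3.4 to $q=u^{-1-\gamma'}$ with $y<1/2$ shows that $\kappa_{\gamma'}\ge\kappa_\gamma$. Then (b), with $\omega(t)=t^{\gamma-\gamma'}$, gives $r(\gamma')>r(\gamma)$. ∎

The next result needs no density and no shape constraint.

**Proposition 3.6.** *If $F$ is continuous and satisfies $\mathcal T_\gamma$, then $g_n(F)\to r(\gamma)-1/12$.*

*Proof.* Choose $a_n$ with $n\,\mathbb P(|X|>a_n)\to1$, and let $\xi_1<\xi_2<\cdots$ be a unit Poisson process. We use two standard facts (Resnick, 1987, Proposition 2.1 and Chapter 4).

- For fixed $K$, the vector $(X^*_{n+1-k}/a_n)_{k\le K}$ converges in law to $(\theta^\gamma\xi_k^{-\gamma})_{k\le K}$. The same holds for $(-X_k^*/a_n)_{k\le K}$, with $1-\theta$ in place of $\theta$.
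- The variable $\max_i|X_i|/a_n$ converges in law and its mean converges to the mean of the limit. It is therefore uniformly integrable.

With $C=\theta^\gamma+(1-\theta)^\gamma$, it follows that $\mathbb ER_n/a_n\to C\,\Gamma(1-\gamma)$.

In (1), the first $K$ and last $K$ terms, divided by $a_n$, have convergent expectations. Since $H(s,t)\le s$, the sum of the other terms is at most the distance between the $K$th smallest and $K$th largest observations. The mean of this distance, divided by $a_n$, tends to $C\,\mathbb E\xi_K^{-\gamma}$, which vanishes as $K\to\infty$. Hence
$$\frac{A_n}{Ca_n}\to\mathbb E\sum_{k\ge1}H\big(\xi_k^{-\gamma}-\xi_{k+1}^{-\gamma},\,\xi_{k+1}^{-\gamma}-\xi_{k+2}^{-\gamma}\big).$$
Consecutive triples $x<u<y$ of the Poisson process have intensity $e^{x-y}$. The limit is therefore $\gamma\int D\kappa_\gamma\,d\nu=\Gamma(1-\gamma)\,r(\gamma)$. ∎

We can now prove the main result.

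**Theorem 3.7.** *For $0\le\gamma<1$,*
$$\lim_{n\to\infty}\ \inf_{F\in\mathcal P_\gamma}g_n(F)=r(\gamma)-\frac1{12}.\tag{5}$$
*The right side decreases strictly from $1/4$ to $-1/12$. Its unique zero $\gamma^*$ satisfies $9/11\le\gamma^*<0.85$. Consequently:*

*(a) If $\gamma<\gamma^*$, there is $n_0(\gamma)$ such that $\mathrm{MISE}(P_n)<\mathrm{MISE}(F_n)$ for all $F\in\mathcal P_\gamma$ and $n\ge n_0(\gamma)$. For $\gamma\le1/2$, one may take $n_0=2$.*

*(b) If $\gamma>\gamma^*$, every continuous $F$ satisfying $\mathcal T_\gamma$ has $\mathrm{MISE}(P_n)>\mathrm{MISE}(F_n)$ for all large $n$.*

*(c) $g_n(F)\to1/4$ uniformly over log-concave densities.*

*Proof.* Let $0<\gamma<1$. The upper bound in (5) is Proposition 3.6 applied to the Pareto law.

For the lower bound, fix $0<c<r(\gamma)$. By (2), (3) and Lemma 3.4, every $F\in\mathcal P_\gamma$ satisfies
$$A_n-c\,\mathbb ER_n\ge\int_0^1q\,\Psi_n=\int_0^{1/2}\bar q\,\Psi_n,$$
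where
$$\Psi_n(u)=\iint_{x<u<y}\pi_n(x,y)\,\big[n(y-x)\kappa_\gamma(\rho^*)-c\big]\,dx\,dy$$
is symmetric about $1/2$ and does not depend on $F$. The nondecreasing function $u^{1+\gamma}\bar q(u)$ is a positive mixture of indicators of $\{u>v\}$. So it suffices to show that, for large $n$,
$$\int_v^{1/2}u^{-1-\gamma}\,\Psi_n(u)\,du\ge0\qquad\text{for all }0\le v\le\tfrac12.\tag{6}$$

Rescale $u-x$ and $y-u$ by $n$, and use $(1-D)^{n-2}\le e^{-nD/3}$ for $n\ge3$. Dominated convergence gives two facts.

First, if $u_n\le1/2$ and $nu_n\to\infty$, then $\Psi_n(u_n)\to2\cdot\frac16-c>0$. Hence there is $T_0$ such that $\Psi_n(u)>0$ whenever $T_0/n\le u\le1/2$. This proves (6) for $v\ge T_0/n$.

Second, for each $t>0$,
$$\Psi_n(t/n)\to\Psi_\infty(t)=\iint_{0<x<t<y}e^{x-y}\big[(y-x)\kappa_\gamma(x/y)-c\big]\,dx\,dy,$$
and $|\Psi_n(t/n)|\le C\min(t,1)$ with $C$ independent of $n$ and $t$. Lemma 3.5(b), with $\omega$ the indicator of $(v,\infty)$, shows that for $0\le v\le T_0$,
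$$\int_v^\infty t^{-1-\gamma}\Psi_\infty(t)\,dt\ge\big(r(\gamma)-c\big)\int_{T_0}^\infty t^{-1-\gamma}(1-e^{-t})\,dt>0.$$
By dominated convergence, $\int_v^{n/2}t^{-1-\gamma}\Psi_n(t/n)\,dt$ converges to the left side uniformly in $v\in[0,T_0]$. This proves (6) in the remaining range, and hence (5) for $\gamma>0$.

Since $\mathcal P_0\subset\mathcal P_\gamma$ for every $\gamma$, letting $\gamma\downarrow0$ and using Proposition 2.2 gives (c), and with it (5) for $\gamma=0$. Lemma 3.5 gives the uniqueness of $\gamma^*$, together with $r(9/11)\ge1/12>r(0.85)$. Assertions (a) and (b) follow from (5) and Propositions 3.3 and 3.6. ∎

## 4. Other polygons and examples

### 4.1. The continuous midpoint polygon

The estimator $G_n=G_n^{(2,1/2)}$ of Blanke and Bosq prolongs the first and last segments of $P_n$ until they reach $0$ and $1$. It is a continuous distribution function and uses no knowledge of the support.

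**Corollary 4.1.**

*(a) For every log-concave density and every $n\ge2$, $\mathrm{MISE}(G_n)<\mathrm{MISE}(F_n)$.*

*(b) Uniformly over log-concave densities,*
$$\mathrm{MISE}(G_n)=\mathrm{MISE}(F_n)-\Big(\frac14+o(1)\Big)\frac{\mathbb ER_n}{n^2}.$$

*(c) For continuous $F$ satisfying $\mathcal T_\gamma$, the gain of $G_n$ is eventually positive if $\gamma\le0.74$, and eventually negative if $\gamma>\gamma^*$.*

*Proof.* Put $L(s,t)=\int_0^s(1-2z/t)_+\,dz$, so that $0\le L(s,t)\le t/4$. At distance $z$ to the left of $X_1^*$, we have $G_n=(1-2z/\Delta_1)_+/(2n)$. Expanding the square and introducing an additional observation, as in Lemma 2.1, gives
$$\big[g_n(G_n,F)-g_n(F)\big]\mathbb ER_n=\frac n{n+1}\mathbb E\big[L(S_1,S_2)+L(S_n,S_{n-1})\big]-\frac{\mathbb E(\Delta_1+\Delta_{n-1})}{24}.\tag{7}$$

(a) For $n\ge3$, use $\Delta_1+\Delta_{n-1}\le R_n$ and Proposition 3.3(b). For $n=2$, note that $L(s,t)+L(t,s)\ge H(s,t)$. Indeed, for $t=1$ and $s\le1$, the left side is $s(5/4-s)$ if $s\le1/2$ and $(1+s)/4$ otherwise, and both are at least $s/(1+s)$. So (7) gives $g_2(G_2,F)\ge2g_2(F)>0$.

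(b) We have $k\,\mathbb E\Delta_k=\mathbb E[U\,q(U)]$, where $U$ is the $k$th of $n$ uniform order statistics. Since $uq(u)$ is nondecreasing, both $\mathbb E\Delta_1$ and $2\,\mathbb ES_2$ are at most $k\,\mathbb E\Delta_k$ for $2\le k<n$. Dividing by $k$ and summing shows that both are $O(\mathbb ER_n/\log n)$, with an absolute constant. The right end is symmetric. Now apply (7) and Theorem 3.7(c).

(c) The limits used in Proposition 3.6 give
$$\frac{\mathbb E(\Delta_1+\Delta_{n-1})}{\mathbb ER_n}\to\gamma,\qquad\frac{\mathbb E(S_2+S_{n-1})}{\mathbb ER_n}\to\frac{\gamma(1-\gamma)}2.$$
All limit points of $g_n(G_n,F)$ thus lie between $r(\gamma)-(2+\gamma)/24$ and the same number plus $\gamma(1-\gamma)/8$. By Lemma 3.5(a), the lower value is positive for $\gamma\le0.74$. The upper value is at most $r(\gamma)-1/12$ for $\gamma\ge2/3$. ∎

### 4.2. Other values of $p$

**Corollary 4.2.** *For continuous $F$ with finite mean and $n\ge2$,*
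$$g_n(P_n^{(p)},F)=g_n(F)-\Big(\frac12-p\Big)^2+(1-2p)\,\frac n{n+1}\,\frac{\mathbb E(S_n-S_1)}{\mathbb ER_n}.$$
*Under $\mathcal T_\gamma$, this converges to*
$$r(\gamma)-\frac1{12}-\Big(\frac12-p\Big)^2+(1-2p)\,\gamma\,\frac{\theta^\gamma-(1-\theta)^\gamma}{\theta^\gamma+(1-\theta)^\gamma}.$$

*Proof.* Replace $w-\frac12$ by $w-p$ in the proof of Lemma 2.1. Since $F_n$ is unbiased,
$$\mathbb E\int_{X_1^*}^{X_n^*}(F-F_n)\,dt=\mathbb E\int_{X_n^*}^\infty(1-F)\,dt-\mathbb E\int_{-\infty}^{X_1^*}F\,dt=\frac{\mathbb E(S_n-S_1)}{n+1}.$$
This gives the identity. The limit follows as in Proposition 3.6. ∎

For symmetric $F$, the value $p=1/2$ is therefore optimal at every $n$, and no other $p$ avoids the loss beyond $\gamma^*$.

When only the right tail is heavy ($\theta=1$), the asymptotically best value in $[0,1]$ is $p=\max(0,\frac12-\gamma)$. In that case $p=0$, which has no second-order gain in the setting of Blanke and Bosq, has limiting gain $r(\gamma)-\frac13+\gamma$. By Lemma 3.5(a), this is positive for every $\gamma\in(0,1)$.

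### 4.3. Examples

Both $P_n$ and $G_n$ improve on $F_n$ at every $n\ge2$ for the normal, logistic, Laplace and exponential laws. By Theorem 3.7(c) and Corollary 4.1(b), the reduction in MISE is asymptotic to $\sqrt{(\log n)/2}\,/n^2$ for the standard normal law, and to $(\log n)/(4n^2)$ for the standard exponential law.

For Student's law with $d$ degrees of freedom, $P_n$ improves on $F_n$ at every $n\ge2$ when $d\ge2$, and for large $n$ when $d\ge1.23$. It is worse than $F_n$ for large $n$ when $1<d\le1.17$.

## 5. Discussion

Once the length of the support is replaced by the mean range, the constant $1/4$ bounds the gain of the midpoint polygon for every continuous distribution with finite mean. It is also the uniform limit over log-concave densities. Heavy tails reduce the gain by the explicit amount $1/3-r(\gamma)$ in the limit, and no member of $\mathcal P_\gamma$ is asymptotically less favourable than the Pareto law.

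Three points remain open:

- The supremum of the $\gamma$ for which $P_n$ improves on $F_n$ over $\mathcal P_\gamma$ at *every* sample size lies in $[1/2,\gamma^*]$. We have not determined it.
- We do not decide the sign of the gain at $\gamma=\gamma^*$.
- For the continuous estimator $G_n$, Corollary 4.1(c) leaves the range $0.74<\gamma\le\gamma^*$ undecided.

## Appendix A. Proof of Proposition 3.3

We must show that $A_n>c\,\mathbb ER_n$, with $(\gamma,c)=(\frac12,\frac1{12})$ for (a) and $(\gamma,c)=(0,\frac18)$ for (b).

Let $(B,B')$ have density $n(n-1)(1-b-b')^{n-2}$ on the unit simplex. Lemma 3.2 and (2) give
$$A_n-c\,\mathbb ER_n\ge\int_0^1q\,\Psi,\qquad\Psi(u)=\mathbb E\big[(nH(B,B')-c)\,\mathbb 1\{B<u,\ B'<1-u\}\big].\tag{A.1}$$

We use the following elementary fact twice. If $\psi\le0$ to the left of $b_0$, $\psi\ge0$ to its right, and $\omega$ is positive and nondecreasing, then $\int\omega\psi\ge\omega(b_0)\int\psi$.

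### A.1. Reduction for $n\ge3$

Put $W(b)=Q(1-b)-Q(b)$ and
$$m(b)=\mathbb E[nH(B,B')\mid B=b]=n\,\mathbb EH\big(b,(1-b)V\big),\qquad V\sim\mathrm{Beta}(1,n-1).$$
By Fubini's theorem and the symmetry of $(B,B')$,
$$\int_0^1q\,\Psi=\mathbb E\big[W(B)(m(B)-c)\big].$$
Since $W(1-b)=-W(b)$, this is at least $\int_0^{1/2}W\psi$, where
$$\psi(b)=n(1-b)^{n-1}\big(m(b)-c\big)-nb^{n-1}\big(m(1-b)-c\big)_+.$$

The function $m$ is concave, with $m(0)=0$ and $m(1/2)\ge n\,\mathbb EV/4=1/4>c$. For $b\le1/2$ we have $m(1-b)\le m(b)$, because $V\le1$. Hence $\psi$ changes sign exactly once on $(0,1/2)$, from negative to positive.

Let $T(b)=\int_b^{1/2}u^{-1-\gamma}\,du$ for $0<b\le1$. Since $W(b)=\int_b^{1/2}\bar q$, Lemma 3.1 shows that $W/T$ is positive and nondecreasing on $(0,1/2)$. It therefore suffices to prove $\int_0^{1/2}T\psi>0$.

Put $I_n=\mathbb E[T(B)(nH(B,B')-c)]$. Using $m\ge0$, $m(1-b)\le n\,\mathbb E(bV)=b$ and $T\le0$ on $[1/2,1]$, we obtain
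$$\int_0^{1/2}T\psi\ \ge\ I_n-c\,|T(1)|\,2^{-n}-\frac n{n+1}\cdot\frac{2^{\gamma-n-1}}{n+1-\gamma}.\tag{A.2}$$
The two subtracted terms decrease with $n$. At $n=3$ their sum is less than $0.028$ in case (a) and less than $0.023$ in case (b).

### A.2. Evaluation of $I_n$

Write $(B,B')=(DZ,D(1-Z))$, where $D\sim\mathrm{Beta}(2,n-1)$ and $Z$ is uniform and independent of $D$. Then $H(B,B')=DZ(1-Z)$, and $I_n$ is a combination of beta integrals.

In case (a), $T(b)=2(b^{-1/2}-\sqrt2)$. With $\mu_n=\mathbb EB^{-1/2}=4^n/\binom{2n}n$,
$$I_n=2\mu_n\Big(\frac{2n}{5(2n+1)}-\frac1{12}\Big)-2\sqrt2\Big(\frac n{3(n+1)}-\frac1{12}\Big).$$
Thus $I_3>0.092$ and $I_4>0.17$. For $n\ge5$, since $\mu_n$ increases,
$$I_n\ge2\cdot\frac{256}{63}\Big(\frac2{11}-\frac1{12}\Big)-\frac{\sqrt2}2>0.093.$$

In case (b), $T(b)=-\log2b$. With $h_n=\sum_{k\le n}1/k$,
$$I_n=\Big(\frac n{3(n+1)}-\frac18\Big)(h_n-\log2)-\frac n{3(n+1)}\Big(\frac23-\frac1{n+1}\Big).$$
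Thus $I_3>0.038$, $I_4>0.07$ and $I_5>0.10$. For $n\ge6$,
$$I_n\ge\Big(\frac27-\frac18\Big)(h_6-\log2)-\frac29>0.06.$$

In both cases the right side of (A.2) is positive for every $n\ge3$.

### A.3. The case $n=2$

Only (a) remains. Direct integration in (A.1) gives $\Psi(u)=K(u)-u(1-u)/6$, where
$$K(u)=\tfrac43\big[u(1-u)+u^3\log u+(1-u)^3\log(1-u)\big].$$
The expansion
$$\frac{(1-u)^2\log(1-u)}u=-1+\frac32u-\sum_{j\ge2}\frac{2u^j}{(j-1)j(j+1)}$$
shows that $K(u)/(u(1-u))$ is concave. This ratio is symmetric about $1/2$, so it is nondecreasing on $(0,1/2]$. Hence $\Psi$ changes sign at most once there, from negative to positive. Since $u^{3/2}\bar q(u)$ is nondecreasing, it suffices to prove $\int_0^{1/2}u^{-3/2}\Psi(u)\,du>0$.

The fourth derivative of $(1-u)^3\log(1-u)$ is $6/(1-u)\ge6$. Taylor's formula therefore gives
$$K(u)\ge\tfrac43\Big[\tfrac32u^2-\tfrac{11}6u^3+u^3\log u+\tfrac14u^4\Big].$$
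It follows that
$$\int_0^{1/2}u^{-3/2}\Psi(u)\,du\ge\frac{\sqrt2}6\Big[2-\frac{11}{15}-\frac25\log2-\frac4{25}+\frac1{28}-\frac56\Big].$$
The bracket exceeds $0.03$, which completes the proof. ∎
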